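# From two agents to a global authority: the worst-case overlap of powers of a stochastic matrix

Claude

*Autonomous unpublished manuscript*

*Keywords:* stochastic matrices, Power Method, Dobrushin coefficient, Doeblin condition, mutual information

**Abstract.** In this paper, we ask how much common mass $N$ columns of $A^k$ must have, if any two columns of the stochastic matrix $A$ have common mass at least $\mu$. We seek bounds independent of the dimension, in the regime where $t=k\mu$ is small. For fixed $N$ and $k\ge\log_2N$, the worst value is of order $t^{\lceil\log_2N\rceil}$. For large $N$ the exponent saturates at the scale $\ell=\log_2\ln(1/t)$. Namely, let $t\to0$ and $k\ge2\ell+13$. The exponent is $(1+o(1))\ell$ if $N\ge\ln(1/t)$ and $\log\log N=o(\ell)$. For all columns together, that is, for the Doeblin coefficient, it lies between $(1-o(1))\ell$ and $(2+o(1))\ell$. Hence, the quadratic bound known for reversible chains has no polynomial analogue in general. Our examples are doubly stochastic, and they cover all convex combinations of $I,A,\dots,A^k$.

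## 1. Introduction

### 1.1. Motivation

Nesterov and Nemirovski [10] analyze two methods for computing the stationary state of a column-stochastic matrix $A$. Both rates are expressed through the common mass of its columns. For $N\in\{2,3,\dots,\infty\}$, put

$$\mu_N(A)\overset{\rm def}{=}\min_{1\le|S|\le N}\ \sum_{i=1}^n\min_{j\in S}A_{i,j},\tag{1.1}$$

where $S$ runs over sets of states. This is the best probability with which $N$ agents, placed in the worst positions, can be brought to one state by coupling their moves (see [9]).

The Power Method contracts the 1-distance to the solution by the Dobrushin coefficient $1-\mu_2(A)$. For this, it is enough that any two agents can meet. The Reduced Power Method of [10] needs a *global authority*, that is, a positive row. Its error bound decreases by the factor $1-\mu_\infty(A)$, where $\mu_\infty$ is the Doeblin coefficient, denoted there by $\bar\alpha$.

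Theorem 2 of [10] connects these conditions. If the stationary state is unique, then some polynomial in $A$ of degree at most $n-1$, with nonnegative coefficients, has a positive row. It does not estimate the mass of such rows. This suggests the following question.

*If $\mu_2(A)\ge\mu$, how large a value of $\mu_N$, and in particular of $\mu_\infty$, can be guaranteed by a polynomial of degree $k$, in any dimension?*

Pairwise and simultaneous minorizations are compared in [11] under the names of pseudo-small and small sets. Dimension-free answers are known in two situations. For reversible chains, the classical estimate of the separation distance [8] gives $\mu_\infty(A^2)\ge\mu^2$. For general chains, Aldous, Lovász and Winkler [1] show that minorization holds on the time scale of mixing, with universal constants. In our setting, this concerns $k$ of order $1/\mu$.

For smaller $k$, the earlier results known to us concern only the pattern of zeros. If $\mu_2(A)>0$, a positive row appears after $O(\log n)$ steps [3], and even after $O(\log\log n)$ steps [5]. For general ergodic chains, see [7]. No constant number of steps suffices. This follows from the digraphs of [2], which rest on a theorem of Haight [6]. Ruzsa's version of that construction [12] gives bounds of tower type.

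We treat the range where $t=k\mu$ is small. Put $\ell=\log_2\ln(1/t)$ and assume $k\ge2\ell+13$. We prove that the worst value is $t^\gamma$, where

$$\min\{\log_2N,\ \ell-\log_2\ell\}-2\ \le\ \gamma\ \le\ \min\{\log_2N,\ \ell+\log_2\log_2N,\ 2\ell\}+13.$$

Thus, each doubling of the crowd costs one more factor $t$, until there are about $\ln(1/t)$ agents. After that, the whole state space can be gathered with at most about twice the exponent. The leading term of $\gamma$ is determined when $N\to\infty$ and $\log\log N=o(\ell)$. For $N=\infty$, we determine it only within a factor of two.

### 1.2. Contents

In Section 2, we introduce a bilinear merging operation, which suffices for small crowds. In Section 3, we run it on a random tree and obtain bounds that do not depend on the size of the crowd. Section 4 presents matrices for which gathering is difficult. In Section 5, we combine these estimates and return to the Reduced Power Method.

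### 1.3. Notation

We write $e$ for the all-ones vector, $e_j$ for the coordinate vectors, $\Delta_n$ for the standard simplex, and $\mathcal P_n$ for the set of column-stochastic $n\times n$ matrices. Inequalities and the positive part $(\cdot)_+$ are understood entrywise. The set $\Pi_k$ consists of the polynomials $p$ of degree at most $k$ with nonnegative coefficients and $p(1)=1$. By (5.4) and (5.7) of [10],

$$1-\mu_2(AB)\le(1-\mu_2(A))(1-\mu_2(B)),\qquad A,B\in\mathcal P_n.\tag{1.2}$$

Relative entropy $D(x\|v)$ and mutual information $\mathcal I(X;Y)$ are taken with natural logarithms. We need four standard facts [4].

- **(I1)** For every $v\in\Delta_n$, we have $\mathcal I(X;Y)\le\sum_j\Pr(X=j)\,D({\rm law}(Y|X=j)\|v)$, with equality for $v={\rm law}(Y)$.
- **(I2)** If $X\to Z\to Y$ is a Markov chain, then $\mathcal I(X;Y)\le\mathcal I(Z;Y)$.
- **(I3)** If $X_1,\dots,X_r$ are independent, then $\sum_a\mathcal I(X_a;Y)\le\mathcal I(X_1,\dots,X_r;Y)$.
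- **(I4)** For $x,v\in\Delta_n$, we have $\langle e,(v-x)_+\rangle\le\sqrt{D(x\|v)/2}$ (Pinsker's inequality).

## 2. Merging agents in pairs

Let $A\in\mathcal P_n$ and $\mu_2(A)\ge u>0$. For two states $j,j'$, normalize the common part of their columns:

$$K_A(e_j,e_{j'})^{(i)}=\frac{\min\{A_{i,j},A_{i,j'}\}}{\sum_l\min\{A_{l,j},A_{l,j'}\}}.$$

Extend $K_A$ to a symmetric bilinear map on $R^n\times R^n$. The denominator is at least $u$, so $uK_A(e_j,e_{j'})\le Ae_j$. Hence, for $x,y\in R^n_+$,

$$\langle e,K_A(x,y)\rangle=\langle e,x\rangle\langle e,y\rangle,\qquad 0\le K_A(x,y)\le\frac{\langle e,y\rangle}{u}\,Ax.\tag{2.1}$$

It costs nothing to let the matrix vary from step to step. Throughout Sections 2 and 3, we assume

$$A_s\in\mathcal P_n,\quad\mu_2(A_s)\ge u,\quad s\ge1,\qquad u\in(0,1),\tag{2.2}$$

and write $K_s=K_{A_s}$, $M_s=A_s\cdots A_1$, $M_0=I$. Our first bound is a weighted form of the doubling argument of [3].

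**Lemma 1.** *If $N\le2^q$, then $\mu_N(M_q)\ge u^q$.*

**Proof.** We show by induction that for every nonempty $S$ with $|S|\le2^q$ there is $v\in\Delta_n$ such that $u^qv\le M_qe_j$ for all $j\in S$. For $q=0$ and $S=\{j\}$, take $v=e_j$.

For $q\ge1$, write $S=S'\cup S''$ with nonempty sets of size at most $2^{q-1}$. Let $v',v''$ be the corresponding vectors, and put $v=K_q(v',v'')$. For $j\in S'$,

$$u^qv\overset{(2.1)}{\le}u^{q-1}A_qv'\le M_qe_j.$$

The case $j\in S''$ is symmetric. □

## 3. Large crowds

Lemma 1 deteriorates as $N$ grows. In order to avoid this, we look for one distribution that is almost covered by every column.

We call $v\in\Delta_n$ a *$(w,\epsilon)$-minorant* of $M\in\mathcal P_n$ if there are vectors $d_1,\dots,d_n$ such that

$$0\le d_j\le v,\qquad\langle e,d_j\rangle\le\epsilon,\qquad Me_j\ge w(v-d_j),\qquad j=1,\dots,n.\tag{3.1}$$

The next lemma is our main tool. It uses the fact that one merging step transmits at most $\ln(1/u)$ units of information about each of its inputs, whatever the number of states. This amount must be shared by all agents merged earlier. The closest argument we know is Lemma 6 of [5], where a similar sharing is obtained by counting the $n$ states.

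**Lemma 2.** *For every $q\ge1$, matrix $M_q$ has a $(u^q,\epsilon)$-minorant with $\epsilon=\sqrt{2^{-q}\ln(1/u)}$.*

**Proof.** Fix $\pi\in\Delta_n$, and define

$$\pi_0=\pi,\qquad\pi_s=K_s(\pi_{s-1},\pi_{s-1}),\qquad Q_sx=K_s(x,\pi_{s-1}),\qquad Q=Q_q\cdots Q_1.$$

By (2.1), the matrices $Q_s$ are stochastic and $uQ_s\le A_s$. Therefore,

$$u^qQ\le M_q.\tag{3.2}$$

Label the complete binary tree of height $q$ by random states. The leaves get independent labels with law $\pi$. A node of height $s$, whose children have labels $j$ and $j'$, draws its label from $K_s(e_j,e_{j'})$, using fresh randomness. Then every label at height $s$ has law $\pi_s$, and disjoint subtrees are independent.

Let $Y$ be the label of the root, and $Z$ that of its left child. Let $X_1,\dots,X_r$, $r=2^{q-1}$, be the labels of the leaves in the subtree of this child. On the path from a leaf to the root, each sibling is independent of the labels met so far on the path. Since $K_s$ is symmetric, we conclude that

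$${\rm law}(Y|X_a=j)=Qe_j,\qquad a=1,\dots,r.\tag{3.3}$$

Next, we apply (2.1) with the two arguments interchanged:

$${\rm law}(Y|Z=j)=K_q(\pi_{q-1},e_j)\le\frac1uA_q\pi_{q-1}.$$

The distribution $A_q\pi_{q-1}$ does not depend on $j$. Hence, (I1) gives $\mathcal I(Z;Y)\le\ln(1/u)$. Using (3.3) and (I1)–(I3), we obtain

$$r\sum_j\pi^{(j)}D(Qe_j\|\pi_q)=\sum_{a=1}^r\mathcal I(X_a;Y)\le\mathcal I(X_1,\dots,X_r;Y)\le\mathcal I(Z;Y)\le\ln\frac1u.$$

By (I4) and concavity of the square root,

$$\sum_j\pi^{(j)}\langle e,(\pi_q-Qe_j)_+\rangle\le\sqrt{\frac{\ln(1/u)}{2r}}=\epsilon.\tag{3.4}$$

It remains to remove the dependence on $\pi$. Consider the function

$$f(v,\pi)=\sum_j\pi^{(j)}\langle e,(v-u^{-q}M_qe_j)_+\rangle,\qquad v,\pi\in\Delta_n.$$

It is continuous, convex in $v$, and linear in $\pi$. By (3.2) and (3.4), $\min_vf(v,\pi)\le\epsilon$ for every $\pi$. The minimax theorem [13] provides a single $v$ with $f(v,e_j)\le\epsilon$ for all $j$. The vectors $d_j=(v-u^{-q}M_qe_j)_+$ satisfy (3.1). □

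Once the defect $\epsilon$ is below one, it can be reduced very quickly.

**Lemma 3.** *Let $M\in\mathcal P_n$ have a $(w,\epsilon)$-minorant, and let $A\in\mathcal P_n$ satisfy $\mu_2(A)\ge u$. Then $AM$ has a $(uw/2,\epsilon^2)$-minorant.*

**Proof.** Take $v$ and $d_j$ from (3.1). Put $v'=K_A(v,v)$ and $d_j'=K_A(d_j,d_j)$. Then $0\le d_j'\le v'$ and $\langle e,d_j'\rangle\le\epsilon^2$. By symmetry and bilinearity,

$$v'-d_j'=K_A(v-d_j,v+d_j)\overset{(2.1)}{\le}\frac2uA(v-d_j)\overset{(3.1)}{\le}\frac2{uw}AMe_j.\qquad\square$$

There are two ways to pass from (3.1) to an exact common part of the columns.

**Lemma 4.** *Let $M,M'\in\mathcal P_n$ have $(w,\epsilon)$-minorants. Then*

$$\mu_N(M)\ge w(1-N\epsilon)\quad(N<\infty),\qquad\mu_\infty(M'M)\ge w^2(1-2\epsilon).$$

**Proof.** All columns of $M$ with indices in $S$ dominate the vector $w(v-\sum_{j\in S}d_j)$. This proves the first inequality.

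For the second, let $B$ and $B'$ be the nonnegative matrices with columns $v-d_j$ and $v'-d_j'$, taken from (3.1) for $M$ and $M'$. Since $B'\le v'e^T$, we have

$$w^{-2}M'Me_j\ge B'Be_j=B'v-B'd_j\ge B'v-\epsilon v'.$$

The last vector does not depend on $j$. The column sums of $B'$ are at least $1-\epsilon$, so its coordinates add up to at least $1-2\epsilon$. □

Now we can put these bounds together.

**Theorem 1.** *Assume (2.2), and let the integer $q\ge1$ satisfy $2^q\ge16\ln(1/u)$. Then*

$$\mu_\infty(M_{2q})\ge\tfrac12u^{2q}.\tag{3.5}$$

*Moreover, for finite $N\ge2$ and $h=\lceil\log_2\log_2N\rceil$,*

$$\mu_N(M_{q+h})\ge2^{-h-1}u^{q+h}.\tag{3.6}$$

**Proof.** By Lemma 2, both $A_q\cdots A_1$ and $A_{2q}\cdots A_{q+1}$ have $(u^q,\frac14)$-minorants. Thus, (3.5) follows from Lemma 4.

Applying Lemma 3 to $M_q$ successively $h$ times, we get a $(2^{-h}u^{q+h},\epsilon)$-minorant of $M_{q+h}$ with

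$$\epsilon=4^{-2^h}\le N^{-2}\le\frac1{2N}.$$

Lemma 4 now gives (3.6). □

**Remark 1.** If $\mu_2(A)\ge\mu$, the stationary state is a $(1,(1-\mu)^k)$-minorant of $A^k$. So Lemma 4 alone yields $\mu_\infty(A^{2k})\ge1-2(1-\mu)^k$. This is the long-time regime covered by [1]. The bound is void for $k\mu\le\frac12$.

## 4. Matrices with slow gathering

The number of factors in (3.5) grows as $u\to0$. Let us show that this growth, and the resulting superpolynomial loss, are unavoidable.

Fix an integer $q\ge0$ and put $r=2^q$. Take as states the integer vectors

$$V=\{y\in Z_+^{r+1}:\ \langle e,y\rangle\le r\},\qquad|V|=\binom{2r+1}{r}\le4^r.$$

From state $y$, the chain moves to a uniformly chosen state $z\in V$ satisfying $z\ge\lfloor y/2\rfloor$. Denote its transition matrix by $B_0$. It has the following properties.

1. Any two states $y,y'$ have the common successor $\lfloor y/2\rfloor+\lfloor y'/2\rfloor\in V$. Hence, $\mu_2(B_0)\ge1/|V|\ge4^{-r}$.
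2. If the chain starts at $re_a$, its $a$th coordinate is at least $2^{q-s}\ge1$ after $s\le q$ steps. But every $z\in V$ has a zero coordinate. Thus, for each $z$, one of the $r+1$ states $re_a$ cannot reach $z$ in $q$ or fewer steps.
3. The chain is irreducible. Indeed, every state can reach $0$, and every state is a successor of $0$.

The stationary state of $B_0$ is positive and rational. Choose positive integers $n_y$ proportional to its coordinates, and replace each state $y$ by $n_y$ copies. Let each copy of $y$ move to each copy of $z$ with probability $(B_0)_{z,y}/n_z$.

The new matrix is irreducible, and its row sums are $\sum_yn_y(B_0)_{z,y}/n_z=1$. The value of $\mu_2$ is unchanged, and paths of the new chain project onto paths of the old one. Choosing one copy of each state $re_a$, we arrive at the following statement.

**Lemma 5.** *For every $q\ge0$, there exist an irreducible doubly stochastic matrix $B$ with $\mu_2(B)\ge4^{-2^q}$, and a set $S$ of $2^q+1$ states, with the following property. For each state $i$ there is $j(i)\in S$ such that*

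$$(B^s)_{i,j(i)}=0,\qquad s=0,\dots,q.\tag{4.1}$$

Now we slow this chain down. The overlap of two columns then requires one rare jump, while the overlap of the columns in $S$ requires $q+1$ of them.

**Lemma 6.** *Let $0<\mu\le4^{-2^q}$, $\lambda=4^{2^q}\mu$, and $A=(1-\lambda)I+\lambda B$, with $B$ from Lemma 5. Then $A$ is irreducible and doubly stochastic, and $\mu_2(A)\ge\mu$. For all $N>2^q$ and $p\in\Pi_k$,*

$$\mu_N(p(A))\le(2^q+1)\binom{k}{q+1}\lambda^{q+1}.\tag{4.2}$$

**Proof.** Since $A\ge\lambda B$, we have $\mu_2(A)\ge\lambda\mu_2(B)\ge\mu$.

Write $p(A)=\sum_sc_sB^s$. The weights $c_s$ form a mixture of binomial distributions with at most $k$ trials and success probability $\lambda$. By the union bound,

$$\sum_{s>q}c_s\le\binom k{q+1}\lambda^{q+1}.$$

On the other hand,

$$\sum_i\min_{j\in S}p(A)_{i,j}\overset{(4.1)}{\le}\sum_i\sum_{s>q}c_s(B^s)_{i,j(i)}\le\sum_{j\in S}\sum_{s>q}c_s\sum_i(B^s)_{i,j}=|S|\sum_{s>q}c_s.\qquad\square$$

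## 5. The worst-case law

For $k\ge1$ and $\mu\in(0,1)$, define

$$F_N(k,\mu)=\inf_A\ \mu_N(A^k),\qquad G_N(k,\mu)=\inf_A\ \sup_{p\in\Pi_k}\mu_N(p(A)).$$

Both infima are over stochastic matrices of all dimensions with $\mu_2(A)\ge\mu$. In the second quantity, the polynomial may depend on $A$. Clearly, $F_N\le G_N$.

Let $t=k\mu\le1$ and $1\le m\le k$. We can split $A^k$ into $m$ powers of $A$, each with exponent at least $b=\lfloor k/m\rfloor\ge k/(2m)$. By (1.2), each of them has pairwise overlap at least $1-(1-\mu)^b\ge b\mu/2$. Thus,

$$A^k\text{ is a product of }m\text{ matrices with }\mu_2\ge\frac t{4m}.\tag{5.1}$$

**Theorem 2.** *Let $t=k\mu$.*

1. *Let $N\ge2$ be finite and $m=\lceil\log_2N\rceil$. If $k\ge m$ and $t\le4^{-N}$, then*
$$\Big(\frac t{4m}\Big)^m\le F_N(k,\mu)\le G_N(k,\mu)\le N\,(4^Nt)^m.\tag{5.2}$$

2. *There is an absolute constant $t_0>0$ with the following property. Let $t\le t_0$, $\ell=\log_2\ln(1/t)$, $N\in\{2,3,\dots,\infty\}$, and*
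$$\gamma_-=\min\{\log_2N,\ \ell-\log_2\ell\}-2,$$
$$\gamma_+=\min\{\log_2N,\ \ell+\log_2\log_2N,\ 2\ell\}+13.$$
*Then $G_N(k,\mu)\le t^{\gamma_-}$. If $k\ge\gamma_+$, then also $F_N(k,\mu)\ge t^{\gamma_+}$.*

*The upper bounds remain valid if the infima are restricted to irreducible doubly stochastic matrices.*

**Proof.** 1. The lower bound follows from (5.1) and Lemma 1. For the upper bound, apply Lemma 6 with $q=m-1$. Here $2^q+1\le N$ and $k\lambda\le4^Nt\le1$.

2. Denote $L=\ln(1/t)=2^\ell$. Choose $t_0$ so small that for all $t\le t_0$ we have

$$\ell\ge1,\qquad2\ell\le L\le t^{-0.3},\qquad(16\ell+96)^{2\ell+12}\le1/t.\tag{5.3}$$

This is possible since $\ell=\log_2L$ and $1/t=\exp(L)$.

*Lower bound.* Put $q=\lceil\ell\rceil+5$, $h=\lceil\log_2\log_2N\rceil$, and

$$m=\min\{\lceil\log_2N\rceil,\ q+h,\ 2q\},$$

where the first two terms are infinite for $N=\infty$. Then $m+1\le\gamma_+\le k$ and $m\le2\ell+12$. By (5.3), $(8m)^m\le1/t$.

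Take $u=t/(4m)$. Then $u\ge t^2$, and therefore $16\ln(1/u)\le32L\le2^q$. We apply Lemma 1, (3.6) or (3.5) to the factorization (5.1), according to which term defines $m$. In all three cases,

$$\mu_N(A^k)\ge2^{-m}u^m=\Big(\frac t{8m}\Big)^m\ge t^{m+1}\ge t^{\gamma_+}.$$

*Upper bound.* This time, put

$$q=\min\Big\{\lceil\log_2N\rceil-1,\ \Big\lfloor\log_2\frac L{2\ell}\Big\rfloor\Big\}.$$

Then $q\ge\max\{0,\gamma_-\}$ and $2^q<N$. Also, $2^{q+1}\le L/\ell\le L$, so that $q+1\le\ell$ and $2^q+1\le L$. Finally,

$$4^{2^q}\le2^{L/\ell}\le t^{-0.7/\ell}.$$

In particular, $4^{2^q}\mu\le4^{2^q}t\le1$, and Lemma 6 applies. For all $p\in\Pi_k$, it gives

$$\mu_N(p(A))\le L\,\big(t^{1-0.7/\ell}\big)^{q+1}\le L\,t^{q+0.3}\overset{(5.3)}{\le}t^q\le t^{\gamma_-}.\qquad\square$$

Let $t\to0$ with $k\ge2\ell+13$. If $N\to\infty$ and $\log\log N=o(\ell)$, then $\gamma_+/\gamma_-\to1$, and

$$F_N(k,\mu),\ G_N(k,\mu)=t^{(1+o(1))\min\{\log_2N,\ \ell\}}.\tag{5.4}$$

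For the Doeblin coefficient, we get

$$t^{(2+o(1))\ell}\le F_\infty(k,\mu)\le G_\infty(k,\mu)\le t^{(1-o(1))\ell}.\tag{5.5}$$

Let us look at the consequences for Theorem 2 of [10]. First, when $\mu_2(A)>0$, the degree $n-1$ can be replaced by a degree that does not depend on $n$, and the mass of the positive rows is controlled.

**Corollary 1.** *Let $0<\mu\le\frac12$ and $k=2\lceil\log_2\ln(1/\mu)\rceil+8$. Every stochastic matrix with $\mu_2(A)\ge\mu$ satisfies $\mu_\infty(A^k)\ge\frac12\mu^k$. On the other hand, for every integer $k'$ with $0\le k'\le\log_2\log_4(1/\mu)$, there is such a matrix for which no $p(A)$, $p\in\Pi_{k'}$, has a positive row.*

**Proof.** Use (3.5) with $u=\mu$ and $q=k/2$. For the second claim, use (4.2) with $q=k'$ and degree $k'$. The binomial coefficient then vanishes. □

Second, suppose that we apply the Reduced Power Method to $p(A)$, and want its error bound to have a rate polynomial in $\mu$. For reversible chains, degree two is enough. In general, the degree must be almost as large as $1/\mu$.

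**Corollary 2.** *Fix $\beta>0$, and let $k(\mu)$ be the smallest $k$ with $G_\infty(k,\mu)\ge\mu^\beta$. Then, as $\mu\to0$,*

$$k(\mu)=\mu^{-1+c(\mu)/\log_2\ln(1/\mu)},\qquad\tfrac12\beta-o(1)\le c(\mu)\le\beta+o(1).$$

**Proof.** Put $\Lambda=\ln(1/\mu)$. Fix $c>0$ and take $k=\lceil\mu^{-1+c/\log_2\Lambda}\rceil$. Then

$$\ln\frac1t=(c+o(1))\frac{\Lambda}{\log_2\Lambda},\qquad\ell=(1+o(1))\log_2\Lambda,$$

and $k\ge2\ell+13$ for small $\mu$. By (5.5),

$$\mu^{2c+o(1)}\le G_\infty(k,\mu)\le\mu^{c-o(1)}.$$

Hence, for small $\mu$, this degree is sufficient if $c<\beta/2$ and insufficient if $c>\beta$. It remains to note that $G_\infty$ is nondecreasing in $k$. □

Corollary 2 concerns the guarantee provided by the positive rows. It is not a lower bound on the actual error of the Reduced Power Method.

**Remark 2.** We do not know the correct constant in (5.5). The factor two comes from the two blocks in Lemma 4. By (3.6), the example of Section 4 is asymptotically the worst one for all crowds in the range of (5.4). Consequently, an example with a larger constant would need a set of at least $\exp(\ln^c(1/t))$ columns, for some fixed $c>0$, to exhibit its small overlap.
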